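# Shrinking and Percolation in the Noise Reduction Model: A Proof without Replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The phase diagram that van Mourik, Wong and Bollé derived by the replica method for their noise reduction model is proved for Gaussian noise vectors. At every tolerance, the end of the extended phase is located exactly by minimizing a function of one variable. At low tolerance this point lies on the Almeida-Thouless line, and the overlap grows continuously. At high tolerance it precedes that line, overlaps close to 1 appear at once, and the solutions disappear shortly afterwards. The proof uses a planted solution in place of the hierarchy of replica symmetry breaking.

---

Random constraint satisfaction problems are usually solved first by the replica method, and proofs for nonconvex problems tend to be much harder. The noise reduction model of van Mourik, Wong and Bollé [1] is such a problem. Its phase diagram was assembled from three approximation schemes. Two of them are unstable, and the third was solved only near one line. In this paper we obtain the diagram directly.

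There are $p=\lfloor\alpha N\rfloor$ noise sources, given by independent standard Gaussian vectors $\xi^\mu\in\mathbb R^N$. The *version space* is the set of unit vectors $x$ with $|\xi^\mu\cdot x|<k$ for all $\mu\le p$, where $k$ is the tolerance. Only two moments of $\xi^\mu$ are prescribed in [1], but some further assumption is needed: with entries $\pm1$ and $k>1$, a coordinate vector is always a solution.

The model is a symmetric variant of Gardner's perceptron [2], whose convex case was settled in [3,4]. Second moments were applied to symmetric constraints with binary couplings in [5]. Fluctuations of symmetric perceptrons up to criticality are studied in [6]. The closest capacity result is that of Montanari, Zhong and Zhou [7], who found the leading order for one-sided constraints of large negative margin. A variational formula for spherical perceptrons with bounded continuous potentials was proved recently [8]; see [9] for related work. To use it here, one would still have to pass to hard constraints and solve a variational problem over functions. None of these results is used below.

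Several ideas are borrowed. Locating a transition by planting is due to [10]. Planted models of this kind were solved in [11], and our treatment combines Mourrat's comparison argument [12] with Eldan's covariance estimate [13]. Lemma 1 is a version of estimates of Talagrand, Xu, and Nakajima and Sun [14], who also supply the ideas of steering the field in small steps and of hardening constraints one at a time. The entropy was followed constraint by constraint in [15].

Let $V_p$ be the volume of the version space under the uniform probability measure $\sigma$ on the sphere. Put
$$P={\rm erf}(k/\sqrt2),\qquad \varepsilon=1-P,\qquad L_p=V_p/P^p,\qquad D_p=-\ln L_p .$$
Thus $\mathbb EL_p=1$, and $D_p$ is the entropy deficit relative to the zero-overlap solution. Let $\langle\cdot\rangle_p$ average over independent uniform solutions $x,x'$, and put $R=x\cdot x'$ and $Q_p=\langle R^2\rangle_p$.

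We write whp for "with probability tending to 1 as $N\to\infty$". Statements on the critical population $\alpha_c$ apply both to the supremum of the $\alpha$ for which solutions exist whp and to the infimum of those for which whp none exists.

Let $w(h)=P^{-1}1_{|h|<k}$, let $B$ be a standard Brownian motion, and put $\rho_q=\mathbb E[w(B_1)\mid B_q]$. Define
$$\psi(q)=\mathbb E\,\rho_q\ln\rho_q,\qquad I(q)=-\frac{q+\ln(1-q)}2,\qquad \alpha_1=\inf_{0<q<1}\frac{I(q)}{\psi(q)}.\tag{1}$$
Let $Z$ be standard Gaussian, with density $\phi$ and distribution function $\Phi$. Put $v=\mathbb E\,Z^2w(Z)=1-2k\phi(k)/P$. The Almeida-Thouless line and the replica symmetric critical population of [1] are
$$\alpha_{\rm AT}=\frac1{(1-v)^2}=\frac{\pi P^2e^{k^2}}{2k^2},\qquad \alpha_c^{(0)}=\frac1{\mathbb E(|Z|-k)_+^2}.$$

Write $t=\alpha-\alpha_1$, and let a bar denote the average over $\alpha_1N\le j<p$. Positive constants $c,C,c_t$ never depend on $N$. In the theorem, $C$ depends only on $k$, and $c_t$ on $k$ and $t$.

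**Theorem.**

*(A) Retarded transition.* For every $k>0$, we have $0<\alpha_1\le\alpha_{\rm AT}$ and $\alpha_1<\alpha_c\le\alpha_c^{(0)}$. If $t<0$, then $D_p/N\to0$ and $Q_p\to0$ in probability. If $t>0$, then $D_p\ge c_tN$ whp. If $t>0$ is small, then whp $D_p\le Ct^2N$ and $c_t\le\overline Q\le Ct$.

*(B) Shrinking.* For $k\le\sqrt2$, we have $\alpha_1=\alpha_{\rm AT}$. For small $t>0$, whp all but an exponentially small fraction of pairs have $|R|\le C\sqrt t$. As $k\to0$,
$$\alpha_1=1+\tfrac23k^2+O(k^4),\qquad \alpha_c=1+\frac{4k}{\sqrt{2\pi}}+O(k^2).$$

*(C) Percolation.* As $k\to\infty$,
$$\alpha_1\sim\alpha_c\sim\sqrt{\pi/2}\;k\ln k\;e^{k^2/2},\qquad 1-\alpha_1/\alpha_c=O(1/\ln k).$$
In particular $\alpha_c<\alpha_{\rm AT}$ for large $k$. Put $q_*=1-8k^{-2}\ln\ln k$ and $H_j=\langle1_{|R|>q_*}\rangle_j$. For fixed large $k$ and small $t>0$, whp the fraction of pairs with $Ct\le|R|\le q_*$ is exponentially small, while $c_t\le\overline H\le Ct$.

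We first record some properties of $\psi$. Let $f(q)=\mathbb E\,w(Z)w(Z')$, where $Z,Z'$ are standard Gaussians of correlation $q$. Since $w$ is even, its Hermite expansion makes $f$ a series in $q^2$ with nonnegative coefficients. Also $\mathbb E\rho_q^2=f(q)$. Hence
$$\frac{q^2}{2\alpha_{\rm AT}}\le f(q)-1\le\frac{q^2}P,\qquad \psi(q)\le f(q)-1.\tag{2}$$
As $I(q)\ge q^2/4$, we get $\alpha_1>0$. This is how symmetry retards the transition: for one-sided constraints $\psi$ has a linear term, and (1) vanishes.

The function $\psi$ is continuous on $[0,1]$, increasing and convex. Indeed, Itô's formula gives $\psi'=\frac12\mathbb E[\dot\rho_q^{\,2}/\rho_q]$, where $\dot\rho_q$ is the spatial derivative. The integrand is a convex function of the martingale $(\dot\rho_q,\rho_q)$, so $\psi'$ increases.

We use *Gaussian concentration* in the following form [16]. If a random vector has density $e^{-U}$ with $U(y)-|y|^2/4$ convex, possibly taking the value $+\infty$, then every $\lambda$-Lipschitz $F$ satisfies $\mathbb P(|F-\mathbb EF|\ge u)\le2e^{-u^2/4\lambda^2}$. For a standard Gaussian vector, also $\mathbb Ee^F\le e^{\mathbb EF+\lambda^2/2}$, and the mean and median of $F$ differ by at most $\lambda$.

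The proof has four parts. For use in 2c, Parts 1 and 2b are carried out for the tilted weights
$$w(h)=P_\beta^{-1}e^{\beta h^2}1_{|h|<k},\qquad 0\le\beta\le\tfrac14,$$
with $P_\beta$ chosen so that $\mathbb Ew(Z)=1$. There $L_p=\int\prod_{\mu\le p}w(\xi^\mu\cdot x)\,d\sigma$, and $f,\psi,\alpha_1$ are defined from this $w$. The arguments above still give $\alpha_1>0$ and the stated properties of $\psi$.

***1. The planted model:***

Under the law $\mathbb P^*$, draw $x_0$ from $\sigma$, and then draw the sources independently with density $w(\xi\cdot x_0)$ relative to the Gaussian. Their joint density relative to the original law $\mathbb P$ is $L_p$.

**Proposition.** *If $\alpha<\alpha_1$, then $\mathbb E^*\ln L_p=o(N)$. If $\alpha>\alpha_1$, then $\mathbb E^*\ln L_p\ge cN$ for large $N$.*

To prove it, we also observe $Y_s=sNx_0+\sqrt N\,W_s$, where $W$ is a Brownian motion in $\mathbb R^N$. Under $\mathbb P$ we take $Y_s=\sqrt N\,W_s$. The likelihood ratio and its mean logarithm become
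$$L_j(s)=\int e^{Y_s\cdot x-sN/2}\prod_{\mu\le j}w(\xi^\mu\cdot x)\,d\sigma,\qquad F_j(s)=\frac1N\mathbb E^*\ln L_j(s).$$
Errors below are uniform for bounded $j/N$ and $s$.

*a) Concentration:* Define $\tilde L\ge L$ by replacing $w$ with
$$\tilde w(h)=P_\beta^{-1}\exp\left[\beta\min(h^2,k^2)-\Lambda(|h|-k)_+\right].$$
By Jensen's inequality,
$$0\le\mathbb E^*\ln(\tilde L/L)\le\ln\mathbb E\tilde L=j\ln\mathbb E\tilde w(Z),\tag{3}$$
and $\mathbb E\tilde w(Z)\to1$ as $\Lambda\to\infty$.

The function $\ln\tilde L$ is $C_\Lambda\sqrt N$-Lipschitz in the sources and in $W_s/\sqrt s$. Gaussian concentration applies to it under $\mathbb P$, and under $\mathbb P^*$ given $x_0$. By rotation invariance its conditional law does not depend on $x_0$. So under either law
$${\rm Prob}\left(|\ln\tilde L-{\rm mean}|\ge uN\right)\le2e^{-c_\Lambda u^2N}.\tag{4}$$
Taking $\Lambda$ large in (3) and (4), we obtain, for each $u>0$,
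$$\mathbb E^*|\ln L-NF|=o(N),\qquad \mathbb P^*(\ln L\ge NF+uN)\le2e^{-c(u)N}.\tag{5}$$

*b) Adding one source:* Let $m$ and $\Gamma$ be the mean and covariance of $x_0$ given the observations. In this paragraph $\langle\cdot\rangle$ is the corresponding posterior average. Itô's formula gives the standard filtering equations
$$d\ln L=\tfrac N2|m|^2ds+\sqrt N\,m\cdot d\hat W,\qquad dm=\sqrt N\,\Gamma\,d\hat W,$$
where $\hat W$ is a Brownian motion. Hence $|m|^2\le1$ is a submartingale in $s$, and
$$F_j'=\tfrac12\mathbb E^*|m|^2,\qquad \int_0^\infty\mathbb E^*{\rm Tr}\,\Gamma^2\,ds\le\frac1N.\tag{6}$$

The next source has conditional density $\rho(g)=\langle w(g\cdot x)\rangle$ relative to a standard Gaussian $g$. Therefore
$$\Delta_j(s):=N[F_{j+1}(s)-F_j(s)]=\mathbb E^*\mathbb E_g\,\rho\ln\rho .$$
This increases in both $j$ and $s$, because $\rho(g)$ is a martingale as observations accumulate.

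Compare $\rho$ with $\rho^0(g)=\mathbb E_Z\,w(g\cdot m+\sqrt{1-|m|^2}\,Z)$, which has the law of $\rho_{|m|^2}$:
$$\mathbb E_g(\rho-\rho^0)^2=\langle f(x\cdot x')\rangle-2\langle f(x\cdot m)\rangle+f(|m|^2).$$
Both $x\cdot x'$ and $x\cdot m$ have mean $|m|^2$ and variance at most $3({\rm Tr}\,\Gamma^2)^{1/2}$. Since $f$ is continuous and $w$ is bounded,
$$\mathbb E_g\,\rho\ln\rho-\psi(|m|^2)\to0\quad\text{uniformly as }{\rm Tr}\,\Gamma^2\to0.\tag{7}$$

Fix $\eta>0$ and put $q_j(s)=2[F_j(s+\eta)-F_j(s)]/\eta\in[0,1]$. We claim that
$$\Delta_j(s)-o(1)\le\psi(q_j(s))\le\frac1\eta\int_s^{s+\eta}\Delta_j+o(1).\tag{8}$$
The right inequality follows from (6), (7) and the convexity of $\psi$. For the left one, choose $s'\in[s,s+N^{-1/2}]$ with $\mathbb E^*{\rm Tr}\,\Gamma^2\le N^{-1/2}$. Then
$$\Delta_j(s)\le\Delta_j(s')=\mathbb E^*\psi(|m_{s'}|^2)+o(1).$$
The submartingale property gives
$$|m_{s'}|^2\le\frac2{\eta N}\,\mathbb E^*\left[\ln L_j(s'+\eta)-\ln L_j(s')\ \middle|\ \text{observations at }(j,s')\right].$$
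By (5), the right side is $q_j(s)+o(1)$ in $L^1$. As $\psi$ is increasing and continuous, (8) follows.

*c) The threshold:* We have $|Y_s|/N\to\sqrt{s^2+s}$, so Laplace's method gives
$$F_0(s)\to\max_{|a|<1}\left[a\sqrt{s^2+s}+\tfrac12\ln(1-a^2)\right]-\frac s2=\frac{s-\ln(1+s)}2=:\varphi(s).$$
Note that $\varphi(s)\ge sq/2-I(q)$, with equality at $q=2\varphi'(s)=s/(1+s)$.

Suppose $\alpha<\alpha_1$. Put $U(a,s)=\lambda\varphi(s/\lambda)$ with $\lambda=1-a/\alpha_1$, for $0\le a\le\alpha$. Writing $q=2\partial_sU=s/(\lambda+s)$, we have
$$\partial_aU=I(q)/\alpha_1\ge\psi(q).$$
Fix $\delta>0$ and maximize
$$F_j(s)-U(j/N,s)-\eta s-\delta j/N$$
over $0\le j\le p$ and $s\ge0$. Since $F_j'\le1/2$, the maximum has $s\le1/\eta$. Suppose it has $j\ge1$. Comparison with $(j,s+\eta)$ and with $(j-1,s)$ gives
$$q_j(s)\le q+C\eta,\qquad \Delta_j(s)\ge\Delta_{j-1}(s)\ge\psi(q)+\delta-o(1).$$
For small $\eta$ this contradicts (8). So the maximum has $j=0$, and its value is $o(1)$. Hence $0\le F_p(0)\le\delta\alpha+o(1)$ for every $\delta>0$.

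Suppose instead $\alpha>\alpha_1$, and choose $q$ with $\alpha\psi(q)>I(q)$. Put
$$b=2\psi'(q),\qquad s_j=b(p-j)/N,\qquad \hat F_j(s)=\frac1\eta\int_s^{s+\eta}F_j .$$
Then $2\hat F_j'=q_j$ and $|\hat F_j''|\le1/\eta$. By (8) and convexity, with $q_j$ evaluated at $s_{j+1}$,
$$N[\hat F_{j+1}(s_{j+1})-\hat F_j(s_j)]\ge\psi(q_j)-\tfrac b2q_j-o(1)\ge\psi(q)-\tfrac b2q-o(1).$$
Summing over $j$ and then letting $\eta\to0$ gives
$$\liminf F_p(0)\ge\varphi(\alpha b)+\alpha\psi(q)-\alpha bq/2\ge\alpha\psi(q)-I(q)>0.\qquad\square$$

***2. The transition at arbitrary tolerance:***

*a) The effect of one constraint:* To return to the original model, we need to know that a single constraint rarely removes almost everything.

**Lemma 1.** *Let $\nu\le e^{KN}\sigma$ be a probability measure, let $g$ be standard Gaussian, and put $r=\nu\{x:|g\cdot x|<k\}$. For $N\ge N_0(K)$ and $0\le u\le N$,*
$$\mathbb P(r<e^{-u})\le Ce^{-c\sqrt u},$$
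*where $c,C$ depend only on $K,k$. In particular $\min(-\ln r,C'N)$ has bounded second moment for each fixed $C'$.*

*Proof.* First consider a probability measure $\nu'\le e^{(K+1)N}\sigma$ and any fixed choice of signs $\varsigma(x)$. Let $a'\le a$ be the $\theta$- and $2\theta$-quantiles of $\varsigma(x)\,g\cdot x$ under $\nu'$. We claim that for some $\theta=\theta(K)>0$,
$$\mathbb Ee^{a}\le e^{-1/2},\qquad \mathbb Ee^{-a'}\le C.\tag{9}$$

Sample $d$ points from $\nu'$. For a unit vector $y$, we have $\sigma\{|x\cdot y|>1-\delta\}\le C\sqrt N(2\delta)^{(N-3)/2}$. So for small $\delta=\delta(K)$, the overlaps of the points are whp at most $1-\delta$ in modulus. By Slepian's inequality, all $d$ signed fields exceed $-2$ with probability at most
$$\mathbb P\left(\sqrt{1-\delta}\,Z_0+\sqrt\delta\,\min_{1\le i\le d}Z_i>-2\right)+o(1),$$
where the $Z_i$ are independent standard Gaussians. For $d$ large this is below $1/4$.

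Take $\theta=1/(4d)$. If $a>-2$, the same event has conditional probability at least $(1-2\theta)^d\ge1/2$. So the median of $a$ is at most $-2$. Quantiles are 1-Lipschitz in $g$, whence $\mathbb Ea\le-1$. Moreover $\theta(a')_-^2\le\int(g\cdot x)^2d\nu'$, so $\mathbb E(-a')\le\theta^{-1/2}$. Gaussian concentration now gives (9).

Let $n=\lfloor u/\ln(1/\theta)\rfloor$, which we may assume positive. Write $g=(g_1+\dots+g_n)/\sqrt n$ with independent standard Gaussians, and put $h_l(x)=(g_1+\dots+g_l)\cdot x$. We build nested sets $A_l$ with $\nu(A_l)=\theta^l$, starting from the whole sphere.

At step $l$, let $\nu'$ be $\nu$ conditioned on $A_{l-1}$, and let $\varsigma=\pm1$ be the sign of $h_{l-1}$. Keep the points with $a'\le\varsigma\,g_l\cdot x\le a$. Then $M_l=\sup_{A_l}|h_l|$ satisfies
$$M_l\le\max(M_{l-1}+a,\,-a').$$
By (9), $\mathbb Ee^{M_l}\le e^{-1/2}\,\mathbb Ee^{M_{l-1}}+C$, so $\mathbb Ee^{M_n}$ is bounded. Outside an event of probability $Ce^{-k\sqrt n}$ we have $M_n<k\sqrt n$, and then $r\ge\theta^n\ge e^{-u}$. $\square$

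*b) The entropy changes at $\alpha_1$:* Let $\alpha<\alpha_1$. Always $\mathbb P^*(L_p<\frac12)\le\frac12$. The Proposition and (5) therefore give, for every $u>0$ and large $N$,
$$\mathbb P(L_p\ge\tfrac12)\ge e^{-uN}\,\mathbb P^*(\tfrac12\le L_p\le e^{uN})\ge\tfrac13e^{-uN}.$$
By (4), this forces $\mathbb E\ln\tilde L_p\ge-o(N)$ for each $\Lambda$.

Now change $\tilde w$ back to $w$ one source at a time, and follow the logarithm of the integral, truncated below at $-N$. Consider the integral with the current source omitted. If it is less than $e^{-N}/\sup\tilde w$, the step changes nothing. Otherwise its normalized integrand defines a measure $\nu\le e^{KN}\sigma$, with $K$ independent of $\Lambda$. The loss is then at most
$$\min\left(\ln\frac{\int\tilde w(g\cdot x)\,d\nu}{\int w(g\cdot x)\,d\nu},\ CN\right).$$
By Lemma 1 this has bounded second moment, and the denominator is bounded away from 0 in probability. The numerator exceeds the denominator by $\mathbb E\tilde w(Z)-1$ on average. So the expected loss per step tends to 0 as $N\to\infty$ and then $\Lambda\to\infty$.

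It follows that $\mathbb E\max(\ln L_p,-N)\ge-o(N)$. Since $\mathbb E(\ln L_p)_+\le1$, we conclude that $N^{-1}\ln L_p\to0$ in probability.

Let $\alpha>\alpha_1$, so that $\mathbb E^*\ln\tilde L_p\ge\mathbb E^*\ln L_p\ge3bN$ for some $b>0$. Choose $\Lambda$ with $\mathbb E\tilde L_p\le e^{bN}$. The event $A=\{\tilde L_p\le e^{2bN}\}$ then holds whp under $\mathbb P$, while (4) gives
$$\mathbb E[L_p1_A]=\mathbb P^*(A)\le2e^{-cN}.$$
Hence $L_p\le e^{-cN/2}$ whp.

*c) Solutions survive the transition:* Write $\alpha_1(\beta)$ for the tilted threshold. We show that
$$\alpha_1(\beta)\ge\alpha_1(0)+c\beta\quad\text{for small }\beta.\tag{10}$$
Since $\psi$ is bounded and $I(q)\to\infty$ as $q\to1$, only a fixed range $q\le q'<1$ matters in (1).

Put $\ell(q,b)=\ln\mathbb E[w(B_1)\mid B_q=b]$. On this range, $\ell$ and $\partial_\beta\ell$ are smooth, even in $b$, and zero at $(0,0)$. Their second $b$-derivatives are bounded, because $w$ has compact support. Hence $q^{-1}\ell(q,\sqrt q\,z)$ and its $\beta$-derivative are $O(1+z^2)$, and both extend continuously to $q=0$. There the former equals $\frac12(v_\beta-1)(z^2-1)$, with $v_\beta=\mathbb EZ^2w(Z)$.

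At $\beta=0$ this gives $\psi(q)\sim(1-v)^2q^2/4$ as $q\to0$, which proves $\alpha_1\le\alpha_{\rm AT}$. It also shows that
$$q^{-2}\partial_\beta\psi=q^{-2}\,\mathbb E[\rho_q\,\ell\,\partial_\beta\ell]$$
is jointly continuous in $(q,\beta)$, including at $q=0$.

This quantity is negative at $\beta=0$. For $q=0$ it equals $\frac12(v-1)\partial_\beta v_\beta$, and $\partial_\beta v_\beta$ is a positive variance. For $q>0$ it is a covariance, since $\mathbb E\rho_q\partial_\beta\ell=0$. Here $\ell$ decreases strictly in $|b|$, whereas
$$\partial_\beta\ell=\mathbb E[B_1^2\mid B_q=b,\ |B_1|<k]-v$$
increases strictly, because the conditional density of $h=|B_1|$ depends on $b$ through the factor $\cosh(bh/(1-q))$. By compactness, a small tilt lowers $\psi(q)$ by at least $c\beta q^2$. Together with (2), this proves (10).

For small $t>0$, choose $\beta=Ct$ so that $\alpha<\alpha_1(\beta)$, and indicate the tilt by a superscript. Whp $L_p^{(\beta)}\ge e^{-o(N)}$ by 2b, and $L_p^{(2\beta)}\le N$ by Markov's inequality. The Cauchy-Schwarz inequality gives
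$$\left(P_\beta^pL_p^{(\beta)}\right)^2\le P^pL_p^{(0)}\cdot P_{2\beta}^pL_p^{(2\beta)}.$$
Therefore, whp,
$$D_p\le p\ln(PP_{2\beta}/P_\beta^2)+o(N)\le Ct^2N.\tag{11}$$
In particular $\alpha_c>\alpha_1$. From now on $\beta=0$.

*d) The overlap changes at $\alpha_1$:* For $\alpha$ below or slightly above $\alpha_1$, we claim that whp, for all $j\le p$,
$$c\sum_{i<j}Q_i-o(N)\le D_j\le C\sum_{i<j}Q_i+o(N).\tag{12}$$
By 2b and (11), there is $K$ with $V_p\ge e^{-KN}$ whp. Condition on the first $i$ sources, with $V_i\ge e^{-KN}$. The ratio $\rho=L_{i+1}/L_i$ has mean 1 and variance $\langle f(R)\rangle_i-1$. By (2), this variance lies between $cQ_i$ and $CQ_i$.

Put $X_i=\min(-\ln\rho,N)$. It has bounded second moment by Lemma 1, and
$$c(\rho-1)^2\le X_i+\rho-1\le C(\rho-1)^2+X_i1_{\rho<1/2}.$$
Choose a Lipschitz function $\chi\le w$ with $\mathbb E\chi(Z)\ge3/4$. The map $g\mapsto\langle\chi(g\cdot x)\rangle_i$ has Lipschitz constant at most $C\|\langle xx^{\sf T}\rangle_i\|^{1/2}\le CQ_i^{1/4}$. So
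$$\mathbb P(\rho<\tfrac12)\le2e^{-c/\sqrt{Q_i}}\le CQ_i^2.$$
By Cauchy-Schwarz, the conditional mean of $X_i$ lies between $cQ_i$ and $CQ_i$.

Set $X_i=0$ when $V_i<e^{-KN}$. By Lemma 1, whp no truncation occurs, and then $D_j=\sum_{i<j}X_i$. Doob's inequality gives (12).

Applying (12) with $\alpha\uparrow\alpha_1$ shows that $\sum_{i<\alpha_1N}Q_i=o(N)$ whp. For small $t>0$, the bounds $c_tN\le D_p\le Ct^2N$ then yield $c_t\le\overline Q\le Ct$.

It remains to show that $Q_p\to0$ at each $\alpha<\alpha_1$. Take $p'=\lfloor\alpha'N\rfloor$ with $\alpha<\alpha'<\alpha_1$, and let $A=\{Q_p\ge\delta,\ L_p\ge e^{-uN}\}$. Under $\mathbb P^*$, the quantity $\mathbb E_g\rho\ln\rho$ of 1b is a submartingale in $j$. At $j=p$ it is at least $\frac P2{\rm Var}\,\rho\ge cQ_p$.

So on $A$, for all small $u$, the conditional mean of $\ln L_{p'}$ is at least $2bN$, with $b>0$ independent of $u$. Since $\ln L_{p'}\le CN$, it exceeds $bN$ with conditional probability at least $b/C$. The Proposition and (5) give $\mathbb P^*(A)\le Ce^{-cN}$, with $c$ independent of $u$. For $u<c$, we get $\mathbb P(A)\le e^{uN}\mathbb P^*(A)\to0$. As $L_p\ge e^{-uN}$ whp, $Q_p\to0$ in probability.

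This proves (A), except for the bound $\alpha_c\le\alpha_c^{(0)}$, which is given in 3b.

***3. Low tolerance:***

Under $\sigma\otimes\sigma$, the overlap has density at most $\sqrt N(1-q^2)^{(N-3)/2}$. So for $j\le p$ and any function $T\ge0$,
$$\mathbb E\left[L_j^2\langle T(R)\rangle_j\right]\le C\sqrt N\,\sup_qT(q)e^{(N-3)\Psi(q)},\tag{13}$$
where $\Psi(q)=\alpha\ln f(q)+\frac12\ln(1-q^2)$.

*a) The transition lies on the AT line:* Let $k^2\le2$ and $0<q<1$. Put $\gamma=1/(2\alpha_{\rm AT})$, $u=q^2/(1-q^2)$ and $y=k^2\sqrt{u(1+u)}$. Differentiating the bivariate Gaussian integral gives
$$f'(q)=\frac{e^{-k^2/(1+q)}-e^{-k^2/(1-q)}}{\pi P^2\sqrt{1-q^2}}=\frac{2\gamma q\,e^{-J(u)}}{(1-q^2)^{3/2}},\qquad J(u)=k^2u-\ln\frac{\sinh y}y.$$
From $\sinh y\ge y$ we get $\coth y-1/y\le y/(1+\sqrt{1+y^2})$. With $b=k^2(u+\frac12)$, we have $y\,dy/du=k^2b$ and $1+y^2\ge b^2$. Hence
$$J'(u)\ge\frac{k^2}{1+b}\ge\frac{k^2}{2(1+u)},\qquad\text{so}\qquad f'(q)\le2\gamma q\,(1-q^2)^{-1-(1-k^2)/2}.$$

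Since $\phi$ decreases on $[0,k]$, we have $v\le k^2/3$, and so $\gamma\ge\frac12-v>(1-k^2)/2$. Integration yields $f(q)+cq^4\le(1-q^2)^{-\gamma}$. As $f$ is bounded, it follows that
$$\Psi(q)\le C(\alpha-\alpha_{\rm AT})_+\,q^2-cq^4.$$

At $\alpha=\alpha_{\rm AT}$, (13) gives $\mathbb E^*\ln L_p\le\ln\mathbb EL_p^2=o(N)$. By the Proposition $\alpha_1\ge\alpha_{\rm AT}$, so the two are equal.

For small $t>0$, whp $L_p^{-2}\le e^{Ct^2N}$ by (11). On $|q|\ge C'\sqrt t$, with $C'$ large, we have $\Psi(q)\le-2Ct^2$. By (13) and Markov's inequality, such overlaps have exponentially small weight.

*b) The critical population:* We use Gordon's inequality [17]. Let $X,U$ be compact sets and $\zeta$ a continuous function, and let the matrix $A$ and the vectors $g,g'$ have independent standard Gaussian entries. Then for every $y$,
$$\mathbb P\Big(\min_{x\in X}\max_{u\in U}[u\cdot Ax+\zeta(u)]<y\Big)\le2\,\mathbb P\Big(\min_{x\in X}\max_{u\in U}[|x|\,g\cdot u+|u|\,g'\cdot x+\zeta(u)]\le y\Big).$$

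Let $G$ be the matrix with rows $\xi^\mu$. As in [4], take $A=G$, unit spheres for $X$ and $U$, and $\zeta(u)=-k|u|_1$. A solution makes the left min-max negative. The right one is $\sqrt{p/\alpha_c^{(0)}}-\sqrt N+o(\sqrt N)$ whp. Thus $\alpha_c\le\alpha_c^{(0)}$ for every $k$. For small $k$,
$$\alpha_c^{(0)}=1+4k/\sqrt{2\pi}+O(k^2).$$

For the lower bound, take $\alpha$ slightly above 1. It suffices to find a point of norm greater than 1 in the polytope $\mathcal K=\{x:|Gx|_\infty\le k\}$. The least singular value $s$ of $G$ satisfies $s/\sqrt N\to\sqrt\alpha-1$ [18]. Let $e,b$ be its unit singular vectors, so that $G^{\sf T}b=se$. Linear programming duality gives
$$s\max_{x\in\mathcal K}e\cdot x=k\min_{z\in\ker G^{\sf T}}|b+z|_1.$$
By rotation invariance, the last minimum has the law of $\min_x|a+Ax|_1/|a^\perp|$. Here $A$ is a $p\times(p-N)$ Gaussian matrix, $a$ is an independent Gaussian vector, and $a^\perp$ is its component orthogonal to the range of $A$. Note that $|a^\perp|\sim\sqrt N$.

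Apply Gordon's inequality with $U=\{\pm1\}^p$, $\zeta(u)=u\cdot a$, and $X$ a ball whose radius tends to infinity. The law of large numbers gives $|a+rg|_1\sim p\sqrt{2(1+r^2)/\pi}$, uniformly in $r\ge0$. So the right min-max is whp at least
$$\min_{r\ge0}\left(|a+rg|_1-r\sqrt p\,|g'|\right)=p\sqrt{2/\pi-1+1/\alpha}+o(p).$$
Therefore, whp,
$$\max_{\mathcal K}|x|\ge\frac{k\alpha\sqrt{2/\pi-1+1/\alpha}}{\sqrt\alpha-1}-o(1)=\frac{4k}{\sqrt{2\pi}}\,\frac{1+O(\alpha-1)}{\alpha-1}-o(1).$$
This exceeds 1 at $\alpha=1+4k/\sqrt{2\pi}-Ck^2$, for a large absolute constant $C$ and small $k$. This proves (B).

***4. High tolerance:***

*a) The first order line:* Recall that $\varepsilon\sim2\phi(k)/k$. If $|Z|,|Z'|\ge k$, then one of $|Z\pm Z'|$ is at least $2k$. Together with $\Phi(-y)\le\Phi(-k)e^{-(y^2-k^2)/2}$ for $y\ge k$, this gives
$$f(q_*)-1\le2P^{-2}\varepsilon\,e^{-k^2(1-q_*)/4}=\frac{2\varepsilon}{P^2\ln^2k}.$$
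Since $(f(q)-1)/q^2$ increases with $|q|$, for large $k$ we have
$$f(q)-1\le\frac{3\varepsilon q^2}{\ln^2k}\qquad(|q|\le q_*).\tag{14}$$
By (2), $\varepsilon I/\psi\ge(\ln^2k)/12$ on $(0,q_*]$.

For $q>q_*$, write $q=1-\tau^2/k^2$. Then $I(q)=\ln(k/\tau)-\frac12+o(1)\ge(1-o(1))\ln k$. With $u=P\rho_q$,
$$\psi(q)=-\ln P+P^{-1}\,\mathbb E\,u\ln u.$$
Substitute $|B_q|=k-y\tau/k$, and let $k\to\infty$ and $\tau\to0$. Then $u\to\Phi(y)$, and $|u\ln u|\le Ce^{-y^2/4}$. The density of $B_q$, divided by $\phi(k)$, tends to 1 and is at most $Ce^{2|y|}$. These constants are absolute, so dominated convergence gives
$$\psi(q)/\varepsilon=1-(\kappa+o(1))\tau+O(\varepsilon),\qquad \kappa=-\int_{\mathbb R}\Phi\ln\Phi\approx0.903.$$

The choice $\tau=1/\ln k$ shows that $\varepsilon\alpha_1\le(1+o(1))\ln k$. As $\psi\le-\ln P$, a minimizer in (1) must have $q>q_*$, $I\sim\ln k$ and $\psi/\varepsilon\to1$. Since $\psi$ is monotone, it also has $\tau\to0$. In this regime
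$$\varepsilon I/\psi=\ln(k/\tau)-\tfrac12+(\kappa+o(1))\,\tau\ln k+o(1).$$
The minimum is at $\tau\sim1/(\kappa\ln k)$, and
$$\varepsilon\alpha_1=\ln k+\ln\ln k+\ln\kappa+\tfrac12+o(1).\tag{15}$$
The minimizer has $1-q\sim\kappa^{-2}(k\ln k)^{-2}$. Since $\kappa^{-2}\approx1.23$, this agrees with the value of $q_1$ in [1].

*b) The jump in the overlap:* Let $k$ be large and $t>0$ small. By (14) and (15), $\Psi(q)\le-q^2/4$ for $|q|\le q_*$. By (13), Markov's inequality and a union bound, whp for all $j\le p$,
$$\left\langle e^{NR^2/4}1_{|R|\le q_*}\right\rangle_j\le N^2e^{2D_j}.$$
With (11), this shows that the range $Ct\le|R|\le q_*$ has exponentially small weight. Jensen's inequality and (12) also give
$$Q_j\le H_j+8(D_j)_+/N+o(1)\le H_j+Ct\,\overline Q+o(1).$$
For small $t$, averaging yields
$$\overline Q/2-o(1)\le\overline H\le\overline Q/q_*^2.$$
By (A), $c_t\le\overline H\le Ct$. Overlaps near 1 thus appear at once, with a weight that grows from zero.

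*c) The critical population:* If a solution exists and $p\ge N$, the polytope $\mathcal K$, which is almost surely bounded, has a vertex of norm at least 1. We count such vertices by the classical facet formula for Gaussian polytopes [19].

A candidate vertex is $x=kA^{-1}\varsigma$, where $A$ consists of $N$ rows of $G$ and $\varsigma\in\{\pm1\}^N$. There are at most $(2e\alpha)^N$ candidates. The norm of a column of $A^{-1}$ is the reciprocal of the distance from one row of $A$ to the span of the others. By rotation invariance, $y=k/|x|$ therefore has the law of $|Z|/\sqrt N$. The other constraints are independent of $x$, so
$$\mathbb P(V_p>0)\le(2e\alpha)^N\sqrt N\int_0^ke^{-Ny^2/2}\,{\rm erf}(y/\sqrt2)^{p-N}\,dy.$$

Take $\varepsilon\alpha=\ln k+\ln\ln k+2$. The integrand increases, since its logarithmic derivative is at least $-Nk+2(p-N)\phi(k)>0$. The bound is thus at most
$$C\sqrt N\left(2e\alpha\,e^{-k^2/2}P^{\alpha-1}\right)^N.$$
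The quantity in parentheses tends to $\sqrt{2\pi}/e<1$ as $k\to\infty$. So for large $k$,
$$\varepsilon\alpha_1<\varepsilon\alpha_c\le\ln k+\ln\ln k+2.$$
Together with (15), this proves (C). $\square$

The two scenarios of [1] correspond to the two ends of the interval in (1). At low tolerance the infimum is approached as $q\to0$, and the admissible filters become gradually correlated. At high tolerance it is attained near $q=1$. Typical filters then stay nearly orthogonal until the population is within a fraction $O(1/\ln k)$ of its critical value.

Some finer outputs of the replica schemes are not established here. These are the shape of the Parisi function, the linear law $q\sim t$ (we obtain $O(\sqrt t)$), the numerical crossover $k\approx2.61$, and the constant in $1-\alpha_1/\alpha_c$. We also place the large overlaps only above $q_*$, without proving that they equal the minimizer in (1), and our lower bounds on overlaps are averaged over populations.
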